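\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\gro}{\textnormal{\textsc{gro}}}
\newcommand{\mix}{\textnormal{\textsc{mix}}}

\title{A Counting Proof of Near-Optimal Growth\\ for E-Processes in Stratified Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E-processes allow a stratified two-group study to be monitored continuously without inflating its Type-I error. A theorem of Turner and Gr\"unwald states that, after $m$ blocks of data, their product and mixture e-processes are within $O(\log m)$ of the expected log-growth of an oracle. We give a self-contained proof from the AM--GM inequality, Jensen's inequality and the fact that a binomial probability is at most one. It neither computes the oracle's growth rate nor approximates a Bayesian marginal likelihood. The same argument yields an explicit error bound for all block sizes and beta priors, uniformly over the closed parameter space.
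\end{abstract}

\section{INTRODUCTION}

A sequential test that must learn the alternative collects evidence more slowly than one that knows it. For stratified $2\times2$ tables, \citet[Theorem 2.1]{TG23} bound this loss by a term logarithmic in the sample size. We give a shorter route to their theorem, based on two observations. First, the test's own denominator is a null distribution, and any null distribution gives an upper bound on the oracle's growth. With this choice the denominator cancels, and only the numerator needs analysis. Second, the numerator is a product of ratios of counts, which can be compared factor by factor with a binomial coefficient. Section~\ref{sec:main} defines the e-processes and states the theorem. Appendix~\ref{app:proof} contains the whole proof, which relies on no cited result.

\paragraph{E-Processes}
An \emph{e-variable} is a nonnegative statistic whose expectation is at most $1$ under every distribution in the null hypothesis. If each of $S_1,S_2,\ldots$ has this property conditionally on the past, the products $E^{(m)}=\prod_{j\le m}S_j$ form an \emph{e-process}. Rejecting once $E^{(m)}\ge1/\alpha$ then gives a level-$\alpha$ test under optional stopping. Its efficiency is measured by the expectation of $\log E^{(m)}$ under the alternative \citep{GHK24}.

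\paragraph{Setting}
There are two groups $x\in\{a,b\}$ and $K$ strata. Fix integers $n_a,n_b\ge1$ and put $n=n_a+n_b$. Write $p_\theta(1)=\theta$ and $p_\theta(0)=1-\theta$. A \emph{block} consists of $n_a$ binary outcomes from group $a$ and $n_b$ from group $b$. We write $P_{\theta_a,\theta_b}$ for its law on $\{0,1\}^n$ when the outcomes are independent and those in group $x$ have mass function $p_{\theta_x}$.

At time $j$ a stratum $k_j$ is announced and a block $Y_j$ is observed. By \emph{the past} we mean $Y_1,\ldots,Y_{j-1}$ together with $k_1,\ldots,k_j$. Given the past, $Y_j$ has law $P_{\theta_{a,k_j},\theta_{b,k_j}}$. This includes independent blocks whose strata arrive in any fixed order. The null hypothesis is that $\theta_{a,k}=\theta_{b,k}$ in every stratum $k$. We call the successive outcomes of group $x$ in stratum $k$ the \emph{stream} $(x,k)$.

\paragraph{Related Work}
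The block e-variable, and the averaging argument for its validity that we repeat below, are due to \citet{TLG24}. The growth proof of \citet{TG23} identifies the oracle's rate with a minimal KL divergence through Theorem~1 of \citet{GHK24}. It then rewrites the product of the numerators as a Bayesian marginal likelihood and applies a Laplace approximation. Our proof needs none of these three steps. Finer asymptotics for plug-in e-variables in exponential families are given by \citet{HG24}, and are discussed for contingency tables by \citet{W26}.

The tools that we use instead are familiar ones. Bounding lost growth by prediction error appears, for Model-X tests, in \citet[Proposition 4 and Corollary 5]{GHL23}. The underlying application of Jensen's inequality is standard; see, e.g., \citet[Lemma 2.2]{R26}. The binomial bound comes from the classical analysis of Laplace's rule of succession \citep[Chapter 9]{CBL06}. Comparing current counts with counts that already include the next observations is in the spirit of the `be the leader' argument \citep{KV05}. The closest recent argument we know is \citet[Theorem 4.1]{R26}, which uses the binomial bound to obtain pathwise regret for a different two-sample e-process. That process predicts group labels, and the proof uses a uniform prior and the fact that every pair contains one label of each kind. Here a block may contain any outcomes and the beta prior is arbitrary. One telescoping product takes care of both.

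\section{GROWTH OF E-VARIABLES FOR THE GLOBAL NULL}\label{sec:main}

We recall the construction of \citet{TG23}. Before block $j$, choose estimates $\breve\theta_a,\breve\theta_b\in[0,1]$ as functions of the past, and put $\breve\theta_0=(n_a\breve\theta_a+n_b\breve\theta_b)/n$. Let $\breve p_j$ and $p^\circ_j$ be the mass functions of $P_{\breve\theta_a,\breve\theta_b}$ and $P_{\breve\theta_0,\breve\theta_0}$, and set
\begin{equation}\label{eq:S}
S_j=\frac{\breve p_j(Y_j)}{p^\circ_j(Y_j)}.
\end{equation}
If $\breve\theta_0\in\{0,1\}$, the two distributions coincide and we put $S_j=1$. The benchmark for one block is the \emph{growth-rate optimal} (GRO) value
\begin{equation}\label{eq:gro}
\gro(\theta_a,\theta_b)=\sup_T\ \Ex_{Y\sim P_{\theta_a,\theta_b}}[\log T(Y)].
\end{equation}
Here $T$ ranges over all \emph{block e-variables}: nonnegative functions on $\{0,1\}^n$ whose mean is at most $1$ under $P_{\theta,\theta}$ for every $\theta\in[0,1]$.

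\paragraph{Multiplying across strata}
Fix a beta prior with parameters $\gamma_1,\gamma_0>0$, and write $\gamma=\gamma_0+\gamma_1$. The \emph{product e-process} $E^{(m)}=\prod_{j\le m}S_j$ uses the posterior means
\begin{equation}\label{eq:est}
\breve\theta_x=\frac{\gamma_1+\text{number of ones in stream $(x,k_j)$ before block $j$}}
{\gamma+\text{number of outcomes in stream $(x,k_j)$ before block $j$}}.
\end{equation}
These lie strictly between $0$ and $1$, so $E^{(m)}>0$.

\paragraph{Mixing over cross-talk}
Two further processes are products of factors \eqref{eq:S} whose estimates pool information across strata, about the odds ratio in one case and the control rate in the other. The form of this \emph{cross-talk} plays no role in the proof, so we allow any two rules for choosing the estimates from the past. Denote the three processes by $E^{(m)}_\rho=\prod_{j\le m}S_{j,\rho}$ for $\rho=1,2,3$, where $E^{(m)}_1=E^{(m)}$. The \mix{} e-process averages their factors with weights proportional to their current values:
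\begin{equation}\label{eq:mix}
S_{j,\mix}=\frac{\sum_\rho E^{(j-1)}_\rho S_{j,\rho}}{\sum_\rho E^{(j-1)}_\rho},
\qquad
E^{(m)}_{\mix}=\prod_{j=1}^m S_{j,\mix}=\frac13\sum_\rho E^{(m)}_\rho .
\end{equation}
The last equality holds because the product telescopes and $E^{(0)}_\rho=1$.

\paragraph{The growth guarantee}
The following is Theorem 2.1 of \citet{TG23}, with an explicit remainder.

\begin{thm}\label{thm:main}
Let the data be generated with arbitrary parameters $\theta^*_{x,k}\in[0,1]$, and let $m_k$ of the first $m\ge1$ blocks lie in stratum $k$. Put
\[
G_m=\sum_{k=1}^K\Ex[m_k]\,\gro(\theta^*_{a,k},\theta^*_{b,k}),
\qquad
B_m=2K\gamma\log(enm)+Kn\sum_{y\in\{0,1\}}\log\Bigl(1+\frac{nm}{\gamma_y}\Bigr).
\]
Then
\[
0\le G_m-\Ex\bigl[\log E^{(m)}\bigr]\le B_m,
\qquad
0\le G_m-\Ex\bigl[\log E^{(m)}_{\mix}\bigr]\le B_m+\log3 .
\]
In particular, if the $m_k$ are nonrandom, the expected logarithm of either process equals
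\[
\sum_{k=1}^K m_k\,\gro(\theta^*_{a,k},\theta^*_{b,k})+O(\log m).
\]
\end{thm}

The remainder depends neither on the true parameters nor on how the blocks are allocated to strata. We use a common prior only to shorten the notation. The proof treats each stream separately, so giving each its own beta prior changes only the constants.

Avoiding the marginal likelihood has a second benefit. The plug-in numerator equals the Bayes predictive distribution of the block only when $n_a=n_b=1$, as \citet[Section 2.2]{W26} also note. For example, with a uniform prior and $n_a=2$, the plug-in rule gives two initial successes probability $1/4$, whereas the marginal likelihood gives them $1/3$. The original argument therefore needs an extra step for larger blocks, while the counting argument treats all block sizes alike.

\section{CONCLUSION AND FUTURE WORK}

The growth guarantee for stratified tables follows from one chain of three elementary inequalities. The price of this simplicity lies in the constant hidden in the $O(\log m)$. We obtain $B_m=2K(n+\gamma)\log m+O(1)$, whereas for paired data and fixed interior parameters a Laplace approximation gives the smaller bound $K\log m+O(1)$. We have not addressed two questions raised by \citet{TG23}: how much cross-talk improves this constant, and how fast their pseudo-Bayesian and switching combinations of strata grow.

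\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section{PROOFS}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the product e-process. Let $\Ex_j$ denote expectation given the past at time $j$, and let $p^*_j$ be the true conditional mass function of $Y_j$. Put $g_j=\gro(\theta^*_{a,k_j},\theta^*_{b,k_j})$, so that $G_m=\Ex[\sum_{j\le m}g_j]$. The claim is contained in the chain
\begin{align*}
\Ex\bigl[\log E^{(m)}\bigr]
\overset{(a)}{\le}G_m
&\overset{(b)}{\le}\Ex\Biggl[\sum_{j=1}^m\log\frac{p^*_j(Y_j)}{p^\circ_j(Y_j)}\Biggr]\\
&=\Ex\bigl[\log E^{(m)}\bigr]+\Ex\Biggl[\log\prod_{j=1}^m\frac{p^*_j(Y_j)}{\breve p_j(Y_j)}\Biggr]
\overset{(c)}{\le}\Ex\bigl[\log E^{(m)}\bigr]+B_m ,
\end{align*}
in which the equality is the definition \eqref{eq:S}. We justify the three inequalities in turn.

\medskip\noindent\emph{(a) Each factor is an e-variable.}
Fix the past and allow any estimates with $0<\breve\theta_0<1$; in the remaining case $S_j=1$. The mean of $S_j$ under $P_{\theta,\theta}$ is $u_a^{n_a}u_b^{n_b}$, where
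\[
u_x=\sum_{y\in\{0,1\}}p_\theta(y)\,\frac{p_{\breve\theta_x}(y)}{p_{\breve\theta_0}(y)} .
\]
Since $n_ap_{\breve\theta_a}+n_bp_{\breve\theta_b}=np_{\breve\theta_0}$, we have $n_au_a+n_bu_b=n$. The AM--GM inequality gives $u_a^{n_a}u_b^{n_b}\le1$. Thus $S_j$ is a block e-variable, and $\Ex_j[\log S_j]\le g_j$ by \eqref{eq:gro}. Summing over $j$ and taking expectations gives (a).

\medskip\noindent\emph{(b) The denominator bounds the oracle.}
Given the past, $p^\circ_j$ is a null distribution with full support. For every block e-variable $T$, Jensen's inequality therefore yields
\[
\Ex_j[\log T(Y_j)]-\Ex_j\Biggl[\log\frac{p^*_j(Y_j)}{p^\circ_j(Y_j)}\Biggr]
\le\log\sum_{w:\,p^*_j(w)>0}p^\circ_j(w)\,T(w)\le0 .
\]
Taking the supremum over $T$, summing over $j$ and taking expectations gives (b).

\medskip\noindent\emph{(c) Counting.}
We bound $\prod_jp^*_j(Y_j)/\breve p_j(Y_j)$ for every data sequence. This product has one factor for each nonempty stream. Fix such a stream $(x,k)$, with outcomes $z_1,\ldots,z_N$ of which $N_y$ equal $y$, and write $\theta=\theta^*_{x,k}$. Let $i_t$ be the number of times the value $z_t$ occurs among $z_1,\ldots,z_t$. A binomial probability is at most one, so
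\[
\prod_{t=1}^Np_\theta(z_t)=\theta^{N_1}(1-\theta)^{N_0}\le\frac{N_0!\,N_1!}{N!}=\prod_{t=1}^N\frac{i_t}{t}.
\]
Let $A_{r,y}$ be $\gamma_y$ plus the number of outcomes equal to $y$ in the first $r$ blocks of the stream. If $z_t$ lies in its $r$-th block, then \eqref{eq:est} assigns it probability
\[
\frac{A_{r-1,z_t}}{\gamma+(r-1)n_x}\ge\frac{A_{r-1,z_t}}{\gamma+t},
\qquad\text{while}\qquad i_t\le A_{r,z_t}.
\]
Dividing $i_t/t$ by this probability thus gives at most $(1+\gamma/t)\,A_{r,z_t}/A_{r-1,z_t}$. Each ratio $A_{r,y}/A_{r-1,y}$ is at least $1$ and arises for at most $n_x$ values of $t$. Hence the factor of the stream is at most
\[
\prod_{t=1}^N\Bigl(1+\frac{\gamma}{t}\Bigr)
\prod_{y\in\{0,1\}}\prod_{r=1}^{m_k}\Bigl(\frac{A_{r,y}}{A_{r-1,y}}\Bigr)^{n_x}
\le(eN)^{\gamma}\prod_{y\in\{0,1\}}\Bigl(1+\frac{N_y}{\gamma_y}\Bigr)^{n_x}.
\]
Here the product over $r$ telescopes, and we used $1+\gamma/t\le e^{\gamma/t}$ and $\sum_{t\le N}1/t\le1+\log N$. Since $N_y\le N\le nm$, taking logarithms and adding over the at most $2K$ nonempty streams gives at most $B_m$. This proves (c).

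\medskip
Finally, consider \mix. Given the past, $S_{j,\mix}$ is a convex combination of the $S_{j,\rho}$, which are block e-variables by (a). So it is a block e-variable too, and $\Ex[\log E^{(m)}_{\mix}]\le G_m$ as before. In the other direction, \eqref{eq:mix} gives $E^{(m)}_{\mix}\ge E^{(m)}/3$, and therefore $\Ex[\log E^{(m)}_{\mix}]\ge G_m-B_m-\log3$.
\end{proof}

\end{document}
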